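\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\lsf}{\mathsf{L}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\eps}{\varepsilon}

\title{Limits of the Integer-Programming and Probabilistic Bounds for Permutation Codes in the Ulam Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two methods of G\"olo\u{g}lu, Lember, Riet and Skachek for bounding permutation codes of length $n$ and Ulam distance $d$ are analyzed. Put $k=n-d+1$.
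First, their integer program is shown to return exactly the Singleton bound $k!$ whenever $n>343$ and a code with three codewords exists. The stronger programs that count codewords with $t$ prescribed entries also return $k!$, as long as they have at most $k!/(n2^k)$ integer variables. For $2k\le n\le k^{1+o(1)}$, the first $t$ that improves on $k!$ is $(1+o(1))k$.
Second, the probability that a uniform permutation has an increasing subsequence of length $k$ is found up to a factor $1+o(1)$, in the whole range $(k-2\sqrt n)/n^{1/6}\to\infty$. Together with the Baik--Deift--Johansson theorem, this gives the asymptotic size of Ulam balls of every radius, and hence the asymptotic value of their lower bound.
\end{abstract}

\section{Introduction}

In rank modulation, a flash memory stores a permutation, namely the ranking of its cells by charge. A cell that gains or loses too much charge moves to another place in this ranking. The Ulam metric counts such moves, and codes in this metric were studied for this purpose in~\cite{FSM}. The largest size $\cA(n,d)$ of a code of length $n$ and distance $d$ lies between $k!/\binom nk$ and the Singleton bound $k!$, where $k=n-d+1$.

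G\"olo\u{g}lu, Lember, Riet and Skachek~\cite{GLRS} proposed a way to improve each side. For the upper bound, they wrote an integer program whose variables count the codewords with a given symbol in a given position. It gives $5$ instead of $3!$ for $(n,d)=(5,3)$, and they suggested tightening it by prescribing $t$ entries at a time. (Spectral upper bounds were later studied in~\cite{AJMR}.) For the lower bound, they used $\cA(n,d)\ge 1/P(\lsf_n\ge k)$, where $\lsf_n$ is the length of a longest increasing subsequence of a uniform permutation. They obtained a gain for $k=c\sqrt n$, $c>2$, and pointed out the lack of good tail estimates at smaller distances.

We study how far these two methods can go. In Section~\ref{sec:ip} we construct integer solutions of value $k!$. They show that the program of~\cite{GLRS} improves on the Singleton bound for only finitely many pairs with $\cA(n,d)\ge3$. For $n$ polynomial in $k$, its extensions gain nothing until $t$ is of order $k$. This order is best possible, since the program with $t=k+1$ computes $\cA(n,d)$ exactly. Rounding alone does not explain these results, since the constraints have to hold with equality.

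In Section~\ref{sec:prob} we find $P(\lsf_n\ge k)$ up to a factor $1+o(1)$, from just above the Tracy--Widom window up to $k=n$. No tail estimate can therefore give an asymptotically better lower bound. For example, if $d/n\to\delta\in(0,1)$, the gain over $k!/\binom nk$ tends to the constant $e^{2\delta/(1-\delta)}$. The value of $\cA(n,d)$ itself remains open.

\section{Notation}

Let $[n]=\{1,\dots,n\}$. A \emph{word} is a sequence of distinct symbols from $[n]$, and a permutation $\sigma\in\Sn$ is identified with the word $\sigma(1)\cdots\sigma(n)$. We write $\omega\subseteq\sigma$ if $\omega$ is a subsequence of $\sigma$.

\begin{definition}
The \emph{Ulam distance} between two permutations is $n$ minus the length of their longest common subsequence. An $(n,d)$ \emph{code} is a subset of $\Sn$ with pairwise distances at least $d$.
\end{definition}

Throughout, $1\le d\le n$ and
\[
k=n-d+1,\qquad r=d-1=n-k .
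\]
A set is an $(n,d)$ code if and only if each word of length $k$ is a subsequence of at most one of its members. A ball $\cB(r)$ of radius $r$ has size $n!\,P(\lsf_n\ge k)$.

The coefficient of $\theta^j$ in a power series $F$ is $[\theta^j]F$. We write $F\preceq G$ if $[\theta^j]F\le[\theta^j]G$ for all $j$.

\section{Integer-programming bounds}\label{sec:ip}

\subsection{Known bounds}

\begin{proposition}\label{prop:known}
The following statements hold.
\begin{enumerate}
\item[(i)] $k!/\binom nk\le\cA(n,d)\le k!$ \textup{\cite{FSM}}.
\item[(ii)] If $\cA(n,d)\ge3$, then $n\le(k-1)^3$ \textup{(Beame and Huynh-Ngoc; see \cite[Proposition~6]{BBH})}.
\item[(iii)] If $k\ge3$ and $n\ge2k$, then $\cA(n,d)<k!$ \textup{\cite{CCHZ}}.
\end{enumerate}
\end{proposition}

In the language of~\cite{CCHZ}, part (iii) says that no sequence covering array of strength $k$ on $2k$ symbols has $k!$ rows.

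\subsection{The basic program}

The program of~\cite{GLRS} ranges over the $n\times n$ matrices $(X_{b,a})$ of non-negative integers that have equal row sums and satisfy
\begin{equation}\label{eq:basic}
\sum_{b=1}^n\binom{b-1}{\ell}\binom{n-b}{k-1-\ell}X_{b,a}\le\frac{(n-1)!}{(n-k)!}
\qquad(a\in[n],\ 0\le\ell<k).
\end{equation}
The range of $\ell$ is the one used in the worked example of~\cite{GLRS}. Let $\IP(n,d)$ be the largest possible row sum, so that $\cA(n,d)\le\IP(n,d)$. Summing~\eqref{eq:basic} over $\ell$ shows that each column sum is at most $k!$. Hence $\IP(n,d)\le k!$.

\begin{proposition}\label{prop:basic}
If $n\le k!/2^k$, then $\IP(n,d)=k!$. In particular, $\IP(n,d)=k!$ whenever $n>343$ and $\cA(n,d)\ge3$.
\end{proposition}

\begin{proof}
Let $K\subseteq\mathbb R^n$ consist of the vectors orthogonal to all polynomials in $b\in[n]$ of degree less than $k$. The vectors
\[
\kappa_j(b)=(-1)^{b-j}\binom{k}{b-j},\qquad 1\le j\le n-k,
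\]
form a basis of $K$. This basis is in echelon form with leading entries $1$, so integer vectors of $K$ have integer coordinates in it.

Let $u\in\mathbb R^n$ have all entries equal to $k!/n$. For $0\le i<k$, the number
\[
\sum_b u(b)\binom{b-1}{i}=\frac{k!}{n}\binom n{i+1}=\frac{k!}{i+1}\binom{n-1}{i}
\]
is an integer. The matrix $\bigl(\binom{b-1}{i}\bigr)_{0\le i<k,\,b\in[k]}$ is unitriangular, so there is an integer vector $y$ with $y-u\in K$. Write $y-u=\sum_j\alpha_j\kappa_j$. Each $n\alpha_j$ is an integer, because $n(y-u)$ is an integer vector. Take as column $a$ of $X$ the integer vector
\[
y-\sum_j\bigl(\lfloor a\alpha_j\rfloor-\lfloor(a-1)\alpha_j\rfloor\bigr)\kappa_j
=u+\sum_j\bigl(\{a\alpha_j\}-\{(a-1)\alpha_j\}\bigr)\kappa_j ,
\]
where $\{\cdot\}$ is the fractional part.

Every entry is at least $k!/n-2^k\ge0$. The sum over $a$ telescopes, so every row sum is $k!$. The coefficient of $X_{b,a}$ in~\eqref{eq:basic} is a polynomial in $b$ of degree $k-1$. The left-hand side therefore has the same value as for $u$, namely $\frac{k!}{n}\binom nk=\frac{(n-1)!}{(n-k)!}$.

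Finally, if $n>343$ and $\cA(n,d)\ge3$, then $k\ge9$ by Proposition~\ref{prop:known}(ii), and $n\le(k-1)^3\le k!/2^k$.
\end{proof}

\subsection{Programs of higher level}

The extension suggested in~\cite{GLRS} has a variable for each choice of $t$ positions and of the symbols placed in them. There are
\[
\nu_t=\binom nt^2t!
\]
such variables. The constraints are not listed there, but are to be obtained in the same way as~\eqref{eq:basic}, by counting words of length $k$. We allow all constraints of this kind at once.

\begin{definition}
A \emph{fractional code} is a function $x:\Sn\to[0,\infty)$ such that
\begin{equation}\label{eq:pack}
\sum_{\sigma\supseteq\omega}x(\sigma)\le1\qquad\text{for every word $\omega$ of length $k$}.
\end{equation}
Its \emph{$t$-marginals} are the $\nu_t$ sums of $x$ over the sets
\begin{equation}\label{eq:coset}
\{\sigma:\sigma(b_1)=a_1,\dots,\sigma(b_t)=a_t\},
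\end{equation}
where $b_1<\dots<b_t$ and the $a_i$ are distinct. Let $\IP_t(n,d)$ be the largest total weight of a fractional code whose $t$-marginals are integers.
\end{definition}

Inequality~\eqref{eq:basic} is the sum of~\eqref{eq:pack} over the words with $a$ in place $\ell+1$, and its analogues for $t$ symbols are also sums of~\eqref{eq:pack}. Any integer program in the $t$-marginals whose constraints hold for all fractional codes has value at least $\IP_t(n,d)$. Since $(t-1)$-marginals are sums of $t$-marginals,
\[
k!\ge\IP(n,d)\ge\IP_1(n,d)\ge\IP_2(n,d)\ge\dots\ge\cA(n,d).
\]

\begin{theorem}\label{thm:levels}
Let $2\le k<n$ and $1\le t\le n$.
\begin{enumerate}
\item[(i)] If $\nu_t\le k!/(n2^k)$, then $\IP_t(n,d)=k!$.
\item[(ii)] If $t\ge k+1$, then $\IP_t(n,d)=\cA(n,d)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:levels}
Let $n\to\infty$, $n\ge2k$ and $k=n^{\alpha+o(1)}$, where $0<\alpha\le1$ is fixed. The least $t$ with $\IP_t(n,d)<k!$ satisfies
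\[
\Bigl(\frac{\alpha}{2-\alpha}-o(1)\Bigr)k\le t\le k+1 .
\]
For $\alpha=1$, it equals $(1+o(1))k$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:levels}(ii) and Proposition~\ref{prop:known}(iii). For $t=\lfloor\gamma k\rfloor$ with fixed $0<\gamma<\alpha/(2-\alpha)$, we have
\[
\ln\nu_t\le\ln\frac{n^{2t}}{t!}=(2-\alpha+o(1))\gamma k\ln n,\qquad
\ln\frac{k!}{n2^k}=(\alpha+o(1))k\ln n .
\]
Thus Theorem~\ref{thm:levels}(i) applies for large $n$.
\end{proof}

\subsection{Signed codes and the proof of Theorem~\ref{thm:levels}}

We first solve~\eqref{eq:pack} with equality in integers of either sign, and then correct the solution by short vectors. Signed solutions were introduced for block designs by Graver and Jurkat~\cite{GJ} and Wilson~\cite{Wil}. Spanning sets of short integer vectors play a related role in~\cite{KLP}.

We regard functions on words as formal linear combinations of words, multiplied by concatenation. Let $\partial_a$ be the linear map that deletes the symbol $a$. The \emph{restriction} of $f\in\mathbb R^{\Sn}$ to $S\subseteq[n]$ is obtained by deleting all symbols outside $S$. Its coefficient at an ordering $\omega$ of $S$ is $\sum_{\sigma\supseteq\omega}f(\sigma)$.

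\begin{lemma}\label{lem:signed}
There is $f\in\mathbb Z^{\Sn}$ with $\sum_{\sigma\supseteq\omega}f(\sigma)=1$ for every word $\omega$ of length $k$.
\end{lemma}

\begin{proof}
For each $S\subseteq[n]$ we construct an integer combination $f_S$ of orderings of $S$, such that $\partial_af_S=f_{S\setminus\{a\}}$ for all $a\in S$. For $|S|\le k$, give every ordering the coefficient $k!/|S|!$.

For larger $S$, use induction on $|S|$ and the usual filling argument for simplicial groups. Start with $h=0$ and, for each $a\in S$ in turn, replace $h$ by
\[
h+\bigl(f_{S\setminus\{a\}}-\partial_ah\bigr)\,a .
\]
After this step $\partial_ah=f_{S\setminus\{a\}}$. If $b$ was treated earlier, the step does not change $\partial_bh$, because
\[
\partial_b\bigl(f_{S\setminus\{a\}}-\partial_ah\bigr)=f_{S\setminus\{a,b\}}-\partial_af_{S\setminus\{b\}}=0 .
\]
Let $f_S$ be the final $h$. Then $f=f_{[n]}$ has the required restrictions.
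\end{proof}

Call $f\in\mathbb R^{\Sn}$ a \emph{trade} if its restriction to every set of $k$ symbols is zero. The next proof uses the Poincar\'e--Birkhoff--Witt straightening of words. The connection between such kernels and free Lie algebras is known; see~\cite{RSW}.

\begin{lemma}\label{lem:trades}
For $k\ge2$, the space of trades is spanned by integer trades of $\ell_1$-norm at most $2^k$.
\end{lemma}

\begin{proof}
Write $[p,p']=pp'-p'p$. A \emph{bracket} of length $m\ge2$ is an expression $[\cdots[[a_1,a_2],a_3],\dots,a_m]$ in distinct symbols. It has $\ell_1$-norm $2^{m-1}$. Each $\partial_{a_i}$ annihilates it, since deleting $a_i$ amounts to substituting $1$ for $a_i$.

A \emph{monomial} is a product of brackets and single symbols that uses each symbol of $[n]$ once. Its \emph{degree} is the number of symbols inside brackets. A monomial of degree greater than $k$ is a trade, because restriction to $k$ symbols deletes a symbol from some bracket.

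If $p$ is a bracket or a symbol, then $pa-ap$ is a bracket. So a single symbol commutes with a neighboring factor, modulo monomials of larger degree. By downward induction on the degree, every monomial, and hence every $f\in\mathbb R^{\Sn}$, can be written as
\[
f=\sum_{S\subseteq[n]}\omega_S\,p_S .
\]
Here $\omega_S$ lists $[n]\setminus S$ in increasing order, and $p_S$ is a combination of products of brackets with symbol set $S$ (a scalar if $S=\emptyset$). If $S$ is inclusion-minimal with $p_S\ne0$, then the restriction of $f$ to $S$ equals $p_S$. For a trade this forces $|S|>k$. Thus the monomials of degree greater than $k$ span the trades.

Expanding the outermost commutator of a bracket writes a monomial as a difference of two monomials. The degree drops by $2$ if the bracket has length $2$, and by $1$ otherwise. Expand as long as the degree can be kept above $k$. Each resulting monomial either has degree $k+1$, and norm at most $2^k$, or has degree $k+2$ with all brackets of length $2$, and norm $2^{(k+2)/2}\le2^k$.
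\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
(i) Let $V\subseteq\mathbb R^{\Sn}$ be the span of the indicators of the sets~\eqref{eq:coset}. Put $D=\dim V\le\nu_t$, and let $\Pi$ be the orthogonal projection onto $V$. It fixes constant functions and preserves $t$-marginals.

The maps $\sigma\mapsto\sigma\circ\pi$ induce orthogonal transformations that preserve $V$, so they commute with $\Pi$. This has two consequences. First, $\|\Pi\sigma\|_2^2=\langle\Pi\sigma,\sigma\rangle$ does not depend on $\sigma$. Taking the trace gives
\begin{equation}\label{eq:norm}
\|\Pi\sigma\|_2^2=D/n! .
\end{equation}
Second, if $\Pi(\mathrm{id})=\sum_\pi c_\pi\pi$, then $\Pi\sigma=\sum_\pi c_\pi(\pi\circ\sigma)$ for all $\sigma$. Thus $\Pi$ is a linear combination of relabelings of the symbols, and it maps trades to trades.

By Lemma~\ref{lem:trades}, the image of the space of trades under $\Pi$ has a basis $v_i=\Pi h_i$, $1\le i\le m$, where each $h_i$ is an integer trade of $\ell_1$-norm at most $2^k$. Let $v_1^*,\dots,v_m^*$ be its Gram--Schmidt orthogonalization, without normalization. By~\eqref{eq:norm},
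\[
\|v_i^*\|_2\le\|v_i\|_2\le2^k\sqrt{D/n!}\, .
\]

Take $f$ from Lemma~\ref{lem:signed}, and let $u$ be the constant function $k!/n!$. Then $f-u$ is a trade, so $\Pi(f-u)$ lies in the span of the $v_i$. We reduce this vector by a randomized nearest-plane procedure, as in~\cite{Bab,Kle}. For $i=m,m-1,\dots,1$, let $\gamma_i$ be the coefficient of $v_i^*$ in the current vector. Choose $z_i\in\{\lfloor\gamma_i\rfloor,\lfloor\gamma_i\rfloor+1\}$ at random with mean $\gamma_i$, and subtract $z_iv_i$. This does not change the coefficients of $v_j^*$ for $j>i$. The final vector is
\[
y=\Pi\Bigl(f-u-\sum_iz_ih_i\Bigr)=\sum_i\xi_iv_i^*,\qquad\xi_i=\gamma_i-z_i .
\]
Given the earlier choices, $\xi_i$ has mean zero and lies in an interval of length $1$.

For each $\sigma$ we have $y(\sigma)=\sum_i\xi_i\langle v_i^*,\Pi\sigma\rangle$. Bessel's inequality and the hypothesis give
\[
\sum_i\langle v_i^*,\Pi\sigma\rangle^2\le\Bigl(\frac{2^kD}{n!}\Bigr)^2\le\frac1{n^2}\Bigl(\frac{k!}{n!}\Bigr)^2 .
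\]
By the Azuma--Hoeffding inequality, $P\bigl(y(\sigma)<-k!/n!\bigr)\le e^{-2n^2}<1/n!$. Hence, for some choice of the $z_i$, the function
\[
x=u+y=\Pi\Bigl(f-\sum_iz_ih_i\Bigr)
\]
is non-negative. Since $y$ is a trade, $x$ satisfies~\eqref{eq:pack} with equality and has total weight $k!$. Its $t$-marginals are those of the integer function $f-\sum_iz_ih_i$.

(ii) Let $x$ be a fractional code with integer $(k+1)$-marginals. Suppose that $\sigma$ and $\tau$ lie in its support and share a word $\omega$ of length $k$. Let $S$ be the set of positions of $\omega$ in $\sigma$, and let $b\notin S$. The permutations that agree with $\sigma$ on $S\cup\{b\}$ all contain $\omega$, and their total weight is a positive integer. By~\eqref{eq:pack}, $\tau$ must be one of them. As $b$ was arbitrary, $\tau=\sigma$. The support of $x$ is therefore a code, and $x\le1$, so the total weight is at most $\cA(n,d)$.
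\end{proof}

\section{Probabilistic bounds}\label{sec:prob}

\subsection{The size of an Ulam ball}

The lower bound considered in~\cite{GLRS} is
\[
\cA(n,d)\ge G(n,d):=\frac{n!}{|\cB(r)|}=\frac1{P(\lsf_n\ge k)} .
\]
Baik, Deift and Johansson~\cite{BDJ} proved that $(\lsf_n-2\sqrt n)/n^{1/6}$ converges to the Tracy--Widom law. For $k=c\sqrt n$ with $c>2$, the tail is $\exp(-(I(c)+o(1))\sqrt n)$~\cite{Sep,DZ}, where
\[
I(c)=2c\cosh^{-1}(c/2)-2\sqrt{c^2-4}\, .
\]
Moderate deviations were treated in~\cite{LM}, and expansions with additive error terms in~\cite{Bor}. At the other end, there are exact formulas for very small radii~\cite{Kong} and exact alternating sums for $k>n/2$~\cite{Gou}. The estimate in \cite[Lemma~3.4]{SZG} gives $|\cB(r)|$ asymptotically for $r=o(\sqrt n)$. We know of no earlier formula with vanishing relative error throughout the upper tail.

Assume that $k^2>4r$, and put
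\[
w=\sqrt{k^2-4r},\qquad q=\frac{k-w}{k+w},\qquad\eps=\frac{k^2}{w^3}.
\]

\begin{theorem}\label{thm:tail}
There is an absolute constant $\eps_0>0$ such that, whenever $k^2>4r$ and $\eps\le\eps_0$,
\begin{equation}\label{eq:tail}
P(\lsf_n\ge k)=\frac1{k!}\binom nk\,\frac{(1+q)^{2k+1}}{(1-q)^3}\,e^{-2(k-w)-2q}\,\bigl(1+O(\eps)\bigr).
\end{equation}
The implied constant is absolute.
\end{theorem}

For $k>2\sqrt n$ we have $w^2\ge k(k-2\sqrt n)$, and so $\eps^2\le k/(k-2\sqrt n)^3$. Thus $\eps\to0$ whenever $(k-2\sqrt n)/n^{1/6}\to\infty$. If instead this ratio is bounded above, then~\cite{BDJ} gives $P(\lsf_n\ge k)$ up to $o(1)$ and shows that it is bounded away from zero. Together, the two results give $|\cB(r)|$ and $G(n,d)$ up to a factor $1+o(1)$ for all radii, as $n\to\infty$.

\begin{corollary}\label{cor:tail}
Let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $k/n^{2/3}\to\infty$, then $G(n,d)=(1+o(1))\,e^{2r/k}\,k!/\binom nk$.
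\item[(ii)] If $c=k/\sqrt n$ stays in a fixed compact subset of $(2,\infty)$, then
\[
G(n,d)=\bigl(1+O(n^{-1/2})\bigr)\,\frac{8\pi(c^2-4)^{3/2}\,e^{c^2/2-2}}{(c+\sqrt{c^2-4})^2}\,\sqrt n\;e^{I(c)\sqrt n}.
\]
\end{enumerate}
\end{corollary}

In the proofs, $\eps$ is assumed to be sufficiently small. We use repeatedly that
\[
\frac1k\le\frac1w\le\frac k{w^2}\le\eps,\qquad 1+q=\frac{2k}{k+w},\qquad\frac{1+q}{1-q}=\frac kw,\qquad\frac q{(1+q)^2}=\frac r{k^2}.
\]

\subsection{Counting long rows}

Let $\lambda$ be the Robinson--Schensted shape of a permutation, and let
\[
N=|\{i:\lambda_i-i\ge k-1\}| .
\]
Then $N\ge1$ if and only if the permutation has an increasing subsequence of length $k$. Write $\sE_n$ for the expectation under the uniform distribution on $\Sn$.

We use the following theorem of~\cite{BOO,Joh}. If the length of the uniform permutation is Poisson with mean $\theta$, then $\{\lambda_i-i\}$ is a determinantal process on $\mathbb Z$ with kernel $\sum_{s\ge1}J_{x+s}(2\sqrt\theta)J_{y+s}(2\sqrt\theta)$. Here $J_m$ is the Bessel function. Define the entire functions
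\[
g_m(\theta)=\theta^{-m/2}J_m(2\sqrt\theta)=\sum_{j\ge0}\frac{(-\theta)^j}{j!\,(m+j)!},\qquad
H(\theta)=\sum_{j\ge0}(j+1)\theta^jg_{k+j}(\theta)^2 .
\]
Summing the diagonal of the kernel shows that $N$ has mean $\theta^kH(\theta)$ in the Poisson model. Comparing coefficients, we obtain
\begin{equation}\label{eq:first}
\sE_nN=n!\,[\theta^r]\,e^\theta H(\theta).
\end{equation}

The kernel is real and symmetric, so $N(N-1)$ has mean at most $(\theta^kH(\theta))^2$ in the Poisson model. The quantity $\sE_nN(N-1)$ is non-decreasing in $n$, because insertion only adds boxes to $\lambda$. A Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:second}
\sE_nN(N-1)\le2\bigl(n^kH(n)\bigr)^2 .
\end{equation}

We evaluate~\eqref{eq:first} by Cauchy's formula, as in analytic de-Poissonization~\cite{JS,Bor}. To obtain uniformity in $k$, we integrate over the circle of radius $r$, rather than $n$, and control the integrand by series with non-negative coefficients. Put
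\[
\rho_m=\frac{g_{m+1}}{g_m},\qquad W_m=\sqrt{m^2-4\theta},\qquad R_m=\frac2{m+W_m}.
\]

\begin{lemma}\label{lem:ratio}
For $m\ge k$ we have $0\preceq\rho_m\preceq R_m\preceq R_k$. For $0\le\theta<m^2/4$,
\[
0\le\rho_m-R_m+W_m^{-2}\le2m^2W_m^{-5}.
\]
\end{lemma}

\begin{proof}
We drop the index $m$ from $\rho$, $R$ and $W$. The identities $g_m'=-g_{m+1}$ and $g_m=(m+1)g_{m+1}-\theta g_{m+2}$, and the definition of $R$, give
\[
m\rho+(\theta\rho)'=1+\theta\rho^2,\qquad mR=1+\theta R^2 .
\]
These are the same recurrence for the coefficient of $\theta^j$, except that one divides by $m+j+1$ and the other by $m$. The first claim follows by induction on $j$.

Let $\eta=R-\rho$. Subtract the two equations, and use $\theta R=(m-W)/2$ and $(\theta R)'=1/W$. This gives
\[
0\preceq\eta=\frac{(\theta\rho)'}{m-\theta R-\theta\rho}\preceq\frac{(\theta R)'}{m-2\theta R}=W^{-2}.
\]
The expression for $\eta$ can be rearranged as $W^{-1}-W\eta=(\theta\eta)'+\theta\eta^2$. For $0\le\theta<m^2/4$, the right-hand side lies between $0$ and $(\theta W^{-2})'+\theta W^{-4}\le2m^2W^{-4}$. Now divide by $W$.
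\end{proof}

From now on, $W=W_k$ and $R=R_k$. Thus $W(r)=w$, $kR(r)=1+q$ and $rR(r)^2=q$. By Lemma~\ref{lem:ratio}, in the disc $|\theta|<k^2/4$ we have
\begin{equation}\label{eq:g}
k!\,g_k(\theta)=\exp\Bigl(-\int_0^\theta\rho_k\Bigr),
\end{equation}
and $H=g_k^2Z$, where
\begin{equation}\label{eq:Z}
0\preceq Z=\sum_{j\ge0}(j+1)\theta^j\prod_{i=0}^{j-1}\rho_{k+i}^2\preceq Z_*:=(1-\theta R^2)^{-2}=\Bigl(\frac{k+W}{2W}\Bigr)^2 .
\end{equation}
The first estimate in the next lemma is a uniform version of Debye's formula for $J_k$.

\begin{lemma}\label{lem:real}
We have
\[
\bigl(k!\,g_k(r)\bigr)^2=\frac kw(1+q)^{2k}e^{-2(k-w)}\bigl(1+O(\eps)\bigr),\qquad Z(r)=\frac{1+O(\eps)}{(1-q)^2}.
\]
\end{lemma}

\begin{proof}
The substitution $d\theta=-W\,dW/2$ gives
\[
\int_0^rR=k-w-k\ln(1+q),\qquad\int_0^rW^{-2}=\frac12\ln\frac kw,\qquad\int_0^rk^2W^{-5}\le\frac\eps6 .
\]
The first estimate follows from~\eqref{eq:g} and Lemma~\ref{lem:ratio}.

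For the second, set $\theta=r$. For real $m\ge k$, the derivative of $\ln R_m$ with respect to $m$ is $-1/W_m\ge-1/w$. Since $R\ge1/k$, Lemma~\ref{lem:ratio} gives
\[
1-\frac iw-\frac k{w^2}\le\frac{\rho_{k+i}}{R}\le1 .
\]
These ratios are also non-negative. So the $j$th term of $Z(r)$ differs from $(j+1)q^j$ by at most $(j+1)q^j(j^2/w+2jk/w^2)$. Now sum over $j$, using $\sum_j(j+1)j^pq^j=O((1-q)^{-2-p})$ for $p=1,2$, and $(1-q)^{-1}\le k/w$.
\end{proof}

\begin{lemma}\label{lem:depoisson}
We have $\displaystyle\sE_nN=\frac{n!}{r!}\,H(r)\,e^{-2q}\bigl(1+O(\eps)\bigr)$.
\end{lemma}

\begin{proof}
For $r=0$ this is~\eqref{eq:first}. Let $r\ge1$ and $\theta=re^{i\phi}$ with $|\phi|\le\pi$, and put $s=|\theta-r|/\sqrt r$. Then
\[
\operatorname{Re}(\theta-r)=-s^2/2,\qquad s\ge2\sqrt r\,|\phi|/\pi .
\]
Let $\beta=2\rho_k(r)\le4/k$. On the closed disc of radius $r$, the coefficientwise bounds give
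\[
|\rho_k'|\le R'(r)=\frac{R(r)^2}{w}\le\frac1{rw},\qquad
|Z'|\le Z_*'(r)=\frac{4k\,Z_*(r)}{w^2(k+w)}\le\frac{4Z_*(r)}{w^2}.
\]
Integrate along the segment from $r$ to $\theta$. By~\eqref{eq:g}, Lemma~\ref{lem:real} and $\sqrt r\le k$,
\[
\frac{g_k(\theta)^2}{g_k(r)^2}=e^{-\beta(\theta-r)+\zeta}\quad\text{with }|\zeta|\le\frac{s^2}w,\qquad
\frac{Z(\theta)}{Z(r)}=1+O(\eps s).
\]
We may assume that $\beta$ and $1/w$ are at most $1/10$. It follows that
\[
e^{\theta-r}\frac{H(\theta)}{H(r)}=e^{(1-\beta)(\theta-r)}+O\bigl(\eps e^{-s^2/4}\bigr).
\]
We have $r!\,e^rr^{-r}=O(\sqrt r)$ and $\int_{-\pi}^{\pi}e^{-s^2/4}\,d\phi=O(1/\sqrt r)$. Cauchy's formula therefore gives
\[
\frac{r!\,[\theta^r]\,e^\theta H(\theta)}{H(r)}=e^{\beta r}(1-\beta)^r+O(\eps).
\]
By Lemma~\ref{lem:ratio}, $r\beta^2=4q+O(\eps)$, and so $r\beta^3=O(\eps)$. Thus $e^{\beta r}(1-\beta)^r=e^{-2q+O(\eps)}$. Since $e^{-2q}\ge e^{-2}$, the lemma follows from~\eqref{eq:first}.
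\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $U=\sE_nN$. By Lemmas~\ref{lem:real} and~\ref{lem:depoisson}, $U$ equals the right-hand side of~\eqref{eq:tail}. Since
\[
U-\sE_nN(N-1)\le P(\lsf_n\ge k)\le U,
\]
it remains to show that $\sE_nN(N-1)=O(\eps U)$.

We have $k^2-4n=w^2-4k\ge w^2/2$, so~\eqref{eq:g} and~\eqref{eq:Z} apply at $\theta=n$. They give $0<g_k(n)\le g_k(r)$ and $Z(n)\le2k^2/w^2=O(Z(r))$. Hence $H(n)=O(H(r))$. Also,
\[
\ln\frac{n^k\,r!}{n!}\le-n\int_0^{k/n}\ln(1-x)\,dx\le\frac{k^2}n .
\]
By~\eqref{eq:second} and Lemma~\ref{lem:depoisson}, $\sE_nN(N-1)=O(e^{2k^2/n}U^2)$. So it suffices to prove that $e^{2k^2/n}U=O(\eps)$.

Suppose first that $k>10\sqrt n$. Then $Z(r)=O(1)$ and $g_k(r)\le1/k!$, so $U=O(n^k/k!^2)=O((e^2/100)^k)$. As $k\le n$, we get $e^{2k^2/n}U=O((e^4/100)^k)=O(1/k)$.

Suppose now that $k\le10\sqrt n$. Since $k\ge1/\eps$ is large, $r\ge n/2$, and so $n!/r!\le n^k=O(r^k)$. By Lemma~\ref{lem:real} and Stirling's formula,
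\[
U=O\bigl(r^kH(r)\bigr)=O\Bigl(\frac{q^ke^{2w}}{w}\cdot\frac{k^2}{w^2}\Bigr)=O(\eps),
\]
where the last step uses $q\le e^{-2w/k}$. In this case $e^{2k^2/n}=O(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
(i) Here $q=r/k^2+O(r^2/k^4)$ and $k-w=2kq/(1+q)$. The logarithm of the factor that multiplies $\binom nk/k!$ in~\eqref{eq:tail} is
\[
-2kq+O(kq^2+q+\eps)=-2r/k+o(1).
\]

(ii) Here $\eps=O(n^{-1/2})$. Write $\approx$ for equality up to a factor $1+O(n^{-1/2})$, and let $\Phi=R^{2k}e^{2W}$. By~\eqref{eq:tail} and Stirling's formula,
\[
P(\lsf_n\ge k)\approx\frac{n!}{r!}\,\frac{\Phi(r)\,e^{-2q}}{2\pi w(1-q)^2}.
\]
Since $(\ln\Phi)'=-2R$, and $R'=O(k^{-3})$ on $[r,n]$, we have $\Phi(r)\approx\Phi(n)e^{2(1+q)}$. It remains to substitute
\[
\frac{n!}{r!}\approx n^ke^{-c^2/2},\qquad n^k\Phi(n)=e^{-I(c)\sqrt n},\qquad
w(1-q)^2\approx\frac{4(c^2-4)^{3/2}\sqrt n}{(c+\sqrt{c^2-4})^2}. \qedhere
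\]
\end{proof}

\section{Numerical examples}

The pair $(5,3)$ from~\cite{GLRS} is not the only small case in which the basic program improves on the Singleton bound.

\begin{example}
Take $(n,d)=(8,6)$, so that $k=3$, and suppose that $\IP(8,6)=6$. Then all constraints~\eqref{eq:basic} are tight. Their coefficients span the quadratic polynomials in $b$. Each column therefore describes a multiset of six numbers $2b-9\in\{\pm1,\pm3,\pm5,\pm7\}$, with sum $0$ and sum of squares $126$.

The values $\pm7$ occur twelve times in eight columns, so some column contains two of them. Its other four numbers have absolute values $5,1,1,1$ or $3,3,3,1$. In neither case can these four sum to $0$ or $\pm14$. Hence $\IP(8,6)\le5$.
\end{example}

Formula~\eqref{eq:tail} can be accurate already at small lengths, as Table~\ref{tab:balls} shows for $n=10$. The exact values follow from~\eqref{eq:first}, since $N\le1$ when $k>n/2$.

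\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|rrr}
\hline\hline
 & $r=1$ & $r=2$ & $r=3$\\ \hline
Elementary bound $n!\binom nk/k!$ & 100 & 4050 & 86400\\
$n!$ times the main term of~\eqref{eq:tail}, rounded & 82 & 2608 & 41214\\
$|\cB(r)|$ & 82 & 2603 & 40884\\ \hline\hline
\end{tabular}
\medskip
\caption{Sizes of Ulam balls in $\mathbb S_{10}$.}
\label{tab:balls}
\end{table}

\end{document}
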